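# On the Optimality of Backward Regression: A Short Proof and Sharp Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward Regression and magnitude pruning find sparse solutions of linear systems by deleting one column at a time. Ament and Gomes showed that both recover the support of a sparse vector if the noise is less than half the product of the smallest singular value and the smallest non-zero coefficient. We prove this theorem with one chain of inequalities per algorithm, using only the definition of least squares and the triangle inequality. No update formula, inverse Gram matrix, or eigenvalue interlacing is needed. A separate argument gives the best constants for matrices with bounded column norms and shows that the factor one half cannot be improved in general.

***Index Terms*** — Sparse Recovery, Subset Selection, Backward Elimination, Magnitude Pruning

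## 1. INTRODUCTION

Explaining an observation with a few given vectors is a basic task in statistics and signal processing. Let $\Phi=[\varphi_1,\dots,\varphi_m]$ be a real or complex $n\times m$ matrix of full column rank, whose columns are called *atoms*, and let $y$ be the observation. For an index set $\mathcal A$, the *fit on $\mathcal A$* is the $m$-dimensional vector $z$ that minimizes $\|y-\Phi z\|$ among those vanishing outside $\mathcal A$. Its residual is $r_{\mathcal A}=y-\Phi z$. Norms are Euclidean unless stated otherwise.

*Subset selection* is the problem

$$\min_{|\mathcal A|=k}\|r_{\mathcal A}\|. \tag{1.1}$$

In *sparse recovery*, we are given $y=\Phi x+\epsilon$ and seek the support $\mathcal S$ of $x$, where $|\mathcal S|=k\ge1$.

We consider two greedy algorithms. Both start from $\mathcal A=\{1,\dots,m\}$ and delete one index per step until $k$ remain. Backward Regression (BR) and Least-Absolute Coefficient Elimination (LACE) delete, respectively,

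$$\arg\min_{i\in\mathcal A}\|r_{\mathcal A\setminus i}\|\qquad\text{and}\qquad\arg\min_{i\in\mathcal A}|z_i|, \tag{1.2}$$

where $z$ is the fit on $\mathcal A$. Ties may be broken arbitrarily.

Our main purpose is a short proof of the recovery theorem of Ament and Gomes [1] for these algorithms. The key observation for BR is that its deletion scores never have to be computed. While an irrelevant atom remains, the true vector $x$ is itself a candidate for the next fit, so that fit explains $y$ at least as well as $x$ does. Any vector that does so is too close to $x$ to lose a coordinate of $\mathcal S$.

## 2. PRIOR WORK

We summarize the known guarantees and identify the ideas that we borrow. Throughout, $\sigma=\sigma_{\min}(\Phi)>0$ is the smallest singular value of $\Phi$, and $x_{\min}=\min_{i\in\mathcal S}|x_i|$.

Couvreur and Bresler [2] proved that BR succeeds under sufficiently small noise. Their threshold is a distance to bisectors between column spaces, minimized over exponentially many active sets. Ament and Gomes [1] gave the explicit threshold of Theorem 3.1 below. Their paper states it without a proof. A second paper of theirs refines it for BR.

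**Theorem 2.1** (Ament and Gomes [3, Theorem 4.6]). *Suppose the atoms have unit norm. Then BR recovers $\mathcal S$ in $m-k$ steps if*

$$\|\epsilon\|<\frac{\sigma\,x_{\min}}{\sqrt{2(2-\sigma^2)}}.$$

The normalization is not part of the statement in [3], but Section 4.2 shows that some restriction on the atoms' norms is necessary.

Both papers describe a step of BR by an exact formula for the increase in the squared residual. In [1], following Reeves [4], it involves the diagonal of an inverse Gram matrix. In [3], it involves atoms projected away from the other active atoms. Our proof of Theorem 3.1 needs neither formula. This comparison rests on the main texts, as we have not consulted the supplementary proofs of [3].

Two other works are close to our argument.

- Donoho, Elad and Temlyakov [5] prove the stability of sparsest solutions by noting that two vectors which both fit the data to within $\delta$ have images within $2\delta$ of each other. We apply this standard idea to each greedy step of BR.
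- Elesedy, Kanade and Teh [6, Theorem 5] analyze magnitude pruning under sub-Gaussian noise. They show that a coefficient survives if it exceeds twice the estimation error, and they control the successive submatrices by pseudo-inverse formulas and Cauchy interlacing. Our treatment of LACE is a deterministic form of their comparison, with these tools removed.

None of these results is assumed below.

## 3. MAIN RESULTS

We first prove the recovery theorem and then draw its consequence for subset selection. The only property of $\sigma$ that we use is that $\sigma\|v\|\le\|\Phi v\|$ for all $v$.

### 3.1. Sparse Recovery

**Theorem 3.1** (Ament and Gomes [1, Theorem 3.1]). *Let $\Phi$ have full column rank, and let $y=\Phi x+\epsilon$, where $x$ has support $\mathcal S$ of size $k$. If*

$$\|\epsilon\|<\frac{\sigma}{2}\,x_{\min}, \tag{3.1}$$

*then BR and LACE both return $\mathcal S$ after $m-k$ steps.*

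*Proof.* Suppose that $\mathcal S\subsetneq\mathcal A$ and that $i$ is deleted from $\mathcal A$. We show that $\sigma|x_i|\le2\|\epsilon\|$, which by (3.1) forces $i\notin\mathcal S$. The active set then contains $\mathcal S$ at every step, and equals $\mathcal S$ once it has $k$ elements. Fix $j\in\mathcal A\setminus\mathcal S$.

*BR.* Let $z$ be the fit on $\mathcal A\setminus i$, so that $z_i=0$. The deletion rule and the fact that $x$ vanishes outside $\mathcal A\setminus j$ give $\|y-\Phi z\|\le\|r_{\mathcal A\setminus j}\|\le\|y-\Phi x\|=\|\epsilon\|$. Hence

$$\sigma|x_i|\le\sigma\|x-z\|\le\|\Phi x-y\|+\|y-\Phi z\|\le2\|\epsilon\|. \tag{3.2}$$

*LACE.* Let $z$ be the fit on $\mathcal A$. Then $\Phi z$ is the orthogonal projection of $y$ onto the span of the active atoms. This span contains $\Phi x$, so $\Phi(z-x)$ is the projection of $\epsilon$, and $\sigma\|z-x\|\le\|\epsilon\|$. Since $|z_i|\le|z_j|$ and $x_j=0$,

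$$|x_i|\le|x_i-z_i|+|z_j-x_j|\le2\|z-x\|\le2\|\epsilon\|/\sigma.\qquad\blacksquare \tag{3.3}$$

Notably, the argument for BR uses no orthogonality. It remains valid when residuals are measured in any norm, with $\sigma$ replaced by the least distance $d$, in that norm, from an atom to the span of the others. Indeed, $z_i=0$ implies $d|x_i|\le\|\Phi(x-z)\|$.

### 3.2. Subset Selection

The chain (3.2) also certifies global optimality.

**Corollary 3.2.** *Let $y$ be arbitrary. Suppose that some $x$ with support $\mathcal S$ of size $k$ satisfies (3.1) with $\epsilon=y-\Phi x$. Then $\mathcal S$ is the unique solution of (1.1), and both algorithms return it.*

*Proof.* Let $\mathcal T$ solve (1.1), and let $z$ be the fit on $\mathcal T$. Then $\|y-\Phi z\|\le\|\epsilon\|$, so (3.2) holds for every $i\notin\mathcal T$. By (3.1), no such $i$ lies in $\mathcal S$. Thus $\mathcal S\subseteq\mathcal T$, and the two sets have the same size. Theorem 3.1 gives the last claim. $\blacksquare$

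Taking $x$ to be an optimal solution gives Corollary 3.2 of [1]. Taking $x$ to be the fit on an algorithm's output justifies the a posteriori test proposed there.

## 4. SHARP CONSTANTS

The proof of Theorem 3.1 is complete and does not depend on this section. Here we ask how much more noise can be tolerated when the atoms' norms are bounded. The answer contains Theorem 2.1 and, to our knowledge, is new for BR.

### 4.1. An Improved Guarantee

**Theorem 4.1.** *Let $\Phi$ have full column rank, and let $y=\Phi x+\epsilon$ as above. Suppose every atom has norm at most $L$, and put $s=\sigma/L\in(0,1]$. Then BR and LACE recover $\mathcal S$ in $m-k$ steps if, respectively,*

$$\|\epsilon\|<\frac{\sigma\sqrt{1+s}}{2}\,x_{\min}\qquad\text{and}\qquad\|\epsilon\|<\frac{\sigma}{\sqrt2}\,x_{\min}. \tag{4.1}$$

For $L=1$, the first bound implies Theorem 2.1 and is strictly better when $\sigma<1$, because

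$$(1+\sigma)(2-\sigma^2)-2=\sigma(1-\sigma)(2+\sigma).$$

The proof for BR uses projected atoms, as in [3], to bound the distance to one of the bisectors of [2].

*Proof.* Suppose that $i\in\mathcal S$ is deleted from $\mathcal A\supsetneq\mathcal S$, and fix $j\in\mathcal A\setminus\mathcal S$. We show that (4.1) fails. For LACE, since $i\ne j$, Cauchy–Schwarz replaces the factor $2$ in (3.3) by $\sqrt2$, which suffices.

For BR, let $R$ project orthogonally onto the orthogonal complement of the atoms indexed by $\mathcal A\setminus\{i,j\}$. Write $R\varphi_i=\alpha u$ and $R\varphi_j=\beta v$, with unit vectors $u,v$ and $0<\alpha,\beta\le L$. Put $\rho=|u^*v|$.

For any scalars $\lambda,\mu$, the vector $\lambda u+\mu v$ equals $\Phi h$ for some $h$ with $h_i=\lambda/\alpha$ and $h_j=\mu/\beta$. Therefore

$$\|\lambda u+\mu v\|^2-\sigma^2\left(|\lambda|^2/\alpha^2+|\mu|^2/\beta^2\right)\ge0.$$

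The matrix of this quadratic form has non-negative diagonal and determinant, so

$$\rho^2\le(1-\sigma^2/\alpha^2)(1-\sigma^2/\beta^2)\le(1-\sigma^2/\alpha^2)(1+s)(1-s).$$

The arithmetic–geometric mean inequality gives $2\rho\le(1-\sigma^2/\alpha^2)(1+s)+(1-s)$, that is,

$$\alpha^2(1-\rho)\ge\sigma^2(1+s)/2. \tag{4.2}$$

By Pythagoras,

$$\|r_{\mathcal A\setminus j}\|^2=\|Ry\|^2-|u^*y|^2,\qquad\|r_{\mathcal A\setminus i}\|^2=\|Ry\|^2-|v^*y|^2.$$

Since $i$ is deleted, $|u^*y|\le|v^*y|$. Hence $w=u-cv$ is orthogonal to $y$ for some scalar $c$ with $|c|\le1$. As $Rw=w$ and $R\Phi x=x_i\alpha u$, we have $0=w^*y=x_i\alpha\,w^*u+w^*\epsilon$.

Expanding $\|u-w\|^2\le1$ gives $\|w\|^2\le2|w^*u|$. Therefore

$$|x_i|^2\alpha^2|w^*u|^2\le\|w\|^2\|\epsilon\|^2\le2|w^*u|\,\|\epsilon\|^2.$$

Finally, $|w^*u|\ge1-\rho$, which is positive by (4.2). Dividing by $|w^*u|$ and applying (4.2) yields $4\|\epsilon\|^2\ge\sigma^2(1+s)|x_i|^2$, contradicting (4.1). $\blacksquare$

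### 4.2. Matching Examples

Fix any $0<\sigma\le L$. We show that neither constant in (4.1) can be increased over the class of matrices with smallest singular value $\sigma$ and atoms of norm at most $L$. Let $n=m=2$, $x=(1,0)^\top$, and $1<t\le2$.

For BR, choose real unit vectors $u,v$ with $u^*v=1-s$, and set

$$\alpha^2=\frac{\sigma(\sigma+L)}{2},\qquad\Phi=[\alpha u,\ Lv],\qquad\epsilon=\frac{t\alpha}{2}(v-u).$$

Then $\sigma\le\alpha\le L$. The matrix $\Phi^*\Phi-\sigma^2I$ has diagonal entries $\sigma(L-\sigma)/2$ and $L^2-\sigma^2$, and off-diagonal entries $\alpha(L-\sigma)$. It is singular and positive semidefinite, so $\sigma_{\min}(\Phi)=\sigma$. Moreover, $u^*y\ge0$ and $v^*y-u^*y=\alpha s(t-1)>0$. Thus BR deletes the true atom, while $\|\epsilon\|=t\sigma\sqrt{1+s}/2$.

For LACE, take $\Phi=\sigma I$ and $\epsilon=\frac{t\sigma}{2}(-1,1)^\top$. The first fit is $(1-t/2,\ t/2)^\top$, so the true atom is deleted, while $\|\epsilon\|=t\sigma/\sqrt2$.

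Letting $t\to1$ proves both claims. Letting also $L\to\infty$ shows that, for BR with unrestricted atoms, the factor $1/2$ in Theorem 3.1 is the best possible for every value of $\sigma$.

## 5. CONCLUSION

The recovery theorem of Ament and Gomes follows from comparing each greedy step with the true coefficient vector. One triangle inequality handles Backward Regression and one handles LACE, with no assumption beyond those of the original statement. The same comparison certifies optimality for subset selection. A further computation in two dimensions gives the best noise thresholds in terms of the smallest singular value and a bound on the atoms' norms.
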